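\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\eps}{\epsilon}
\newcommand{\xo}{x^{\circ}}
\newcommand{\xt}{\tilde{x}}

\begin{document}

\title{Differentially Private ADMM with Linear Privacy Loss\\ and Asymptotically Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Alternating Direction Method of Multipliers (ADMM) lets a network of agents train a model without pooling their records, but its messages must be protected. Ding et al.\ showed that ADMM with geometrically decaying noise converges linearly on smooth strongly convex problems, at a privacy loss that is exponential in the number $K$ of iterations. In this paper, we show that a privacy loss linear in $K$ suffices, even under pure differential privacy. In dimension $d$ with $n$ records per agent, mean squared error $\mathcal{O}(R^{2K})$ costs $\eps=3d+K[(d+2)\ln(1/R)+\mathcal{O}((d+\log n)/n)]$, and no protocol can improve the coefficient $d+2$. The main idea is that a secret random initial multiplier hides the first-order effect of a record on all messages at once. For a fixed budget and sufficiently many records, the same algorithm attains the minimax risk under pure differential privacy up to an absolute constant. Finally, for every $(\eps,\delta)$ and losses with Lipschitz Hessians, we determine the exact leading constant of the optimal risk on each problem instance as $n\to\infty$, and we attain it in $\mathcal{O}(\log n)$ rounds. The lower bounds hold for fully interactive protocols.
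\end{abstract}

\section{Introduction}
Hospitals, banks and other institutions often hold data that would be more useful together than apart, yet cannot be moved to one place. Decentralized ADMM suits this situation. Each agent solves a small problem on its own records and talks only to its neighbors, and the iterates converge linearly on smooth strongly convex objectives~\cite{shi}. The exchanged iterates, however, reveal local gradients. It is therefore natural to require that the whole conversation be differentially private (DP)~\cite{dwork}, and to ask how much accuracy this costs.

Early private versions of ADMM perturb the primal variable, the dual variable or the penalty in every iteration~\cite{zhangzhu,zhangliu}. In~\cite{ding}, Ding et al.\ proposed P-ADMM, whose Gaussian noise decays geometrically. They obtained linear convergence to the minimizer under a spectral condition on the network, but their privacy loss grows exponentially with the number of iterations. In~\cite{cyffers}, Cyffers et al.\ analyzed private ADMM as a noisy fixed-point iteration. The best accuracy bounds that we know without a trusted party come from gradient methods. In~\cite{lowy}, Lowy and Razaviyayn obtained excess empirical risk $\widetilde{\mathcal{O}}(L^2d\ln(1/\delta)/(\mu Nn^2\eps^2))$ for $N$ agents, $L$-Lipschitz losses and strong convexity $\mu$, and in~\cite{gao}, Gao et al.\ treated heterogeneous populations with fewer rounds. For $\delta=0$, Kuru et al.\ optimized the division of the budget among accelerated steps in~\cite{kuru}. All these analyses pay for each gradient by composition. Their error bounds decay only polynomially in $\eps$, so linear convergence still costs exponential privacy loss, and they do not identify the optimal constant.

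Composition can be avoided in other settings. With a trusted curator, Chaudhuri et al.\ add one random linear term to the objective~\cite{cms}. Later central results cover the last iterate of gradient descent on this objective~\cite{watkins}, conversion of an output to pure DP~\cite{lin}, and instance optimality up to constant or logarithmic factors~\cite{asi}. These results protect a final model and not a conversation. In networks, Nozari et al.\ perturb entire functions under a function-space notion of adjacency~\cite{nozari}, and the methods of~\cite{tding,maith} have bounded privacy loss when adjacent objectives differ by an affine function. Replacing a record in logistic regression is not an affine change.

In this paper, we combine the objective perturbation of~\cite{cms} with the decaying noise of~\cite{ding}. Near the last iterate, replacing a record is almost an affine change. We hide the affine part by a secret initial multiplier. The remainder shrinks as fast as the iterates converge, so decaying noise hides it at a small constant cost per iteration. Random initial multipliers were used for a different privacy notion in~\cite{li}. We also borrow shrinking search regions from quantized optimization~\cite{tsitsiklis}, and sharply peaked noise from the staircase mechanism~\cite{geng}. Our contributions are the following.
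\begin{itemize}
\item We give a decentralized ADMM whose whole transcript costs the privacy of \emph{one} noisy gradient, plus a term of order $K/n$ (Theorem~\ref{thm:priv}).
\item We prove linear convergence to the exact minimizer on every connected graph, with a pure privacy loss that is linear in $K$ (Theorem~\ref{thm:linear}). This is exponentially smaller than the loss in~\cite{ding}, and its slope is optimal as $n\to\infty$ (Theorem~\ref{thm:low}).
\item For $n$ above an explicit threshold, we show that the minimax risk under pure DP is
\[
\Theta\Big(\frac{L^2}{\mu Nn^2}\Big(1+\frac d\eps\Big)^2e^{-2\eps/(d+2)}\Big)
\]
with absolute constants (Theorems~\ref{thm:fixed} and~\ref{thm:low}).
\item For every $(\eps,\delta)$, we find the exact leading constant of the local minimax risk, as a function of the loss and of the instance, and we attain it with ADMM (Theorems~\ref{thm:exact} and~\ref{thm:local}). This result covers regularized logistic regression.
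\end{itemize}
Our results concern the strongly convex theorem of~\cite{ding}. We do not improve its companion theorem for general convex objectives.

Section~\ref{sec:setting} describes the problem and the privacy model. Section~\ref{sec:alg} presents the algorithm and proves that it is private. Section~\ref{sec:conv} bounds its error, Section~\ref{sec:low} proves the matching lower bounds, and Section~\ref{sec:end} concludes.

\section{Problem Setting and Preliminaries}\label{sec:setting}
\subsection{Problem Setting}
There are $N\ge2$ agents on a connected undirected graph, and $\mathcal{V}_i$ is the set of neighbors of agent $i$. Agent $i$ holds a dataset $D_i$ of $n$ records. The agents wish to minimize
\[
F(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\frac1n\sum_{z\in D_i}\ell(x;z)+\frac\mu2\|x\|^2,\qquad x\in\mathbb{R}^d .
\]
For every possible record $z$, the loss $\ell(\cdot;z)$ is convex, $L$-Lipschitz and $\beta$-smooth. Thus $f_i$ is $\mu$-strongly convex and $\kappa\mu$-smooth, where $\kappa=1+\beta/\mu$. The minimizer $x^*$ of $F$ has norm at most $L/\mu$. The \emph{risk} of an output $y$ is $\E[F(y)]-F(x^*)$. Strong convexity gives
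\begin{equation}\label{eq:sc}
\|y-x^*\|\le\frac{\|\nabla F(y)\|}{\mu},\qquad F(y)-F(x^*)\le\frac{\|\nabla F(y)\|^2}{2\mu}.
\end{equation}
Both are equalities for the \emph{linear loss} $\ell(x;z)=\langle z,x\rangle$ with $\|z\|\le L$.

We write $B(c,r)$ for a closed Euclidean ball and $\|x\|_H^2=x^THx$. The possible effects of a record on the gradient at $x$ form the set
\[
S(x)=\{\nabla\ell(x;z)-\nabla\ell(x;z'):\ z,z'\text{ records}\}\subseteq B(0,2L).
\]

\subsection{Preliminaries}
\subsubsection{Conventional ADMM}
Let $L_-$ and $L_+$ be the signed and signless Laplacians of the graph, acting on stacked vectors in $\mathbb{R}^{Nd}$, and let $f(x)=\sum_if_i(x_i)$. One iteration of decentralized ADMM~\cite{shi} maps $(x,\alpha)$ to the solution $(x^+,\alpha^+)$ of
\begin{equation}\label{eq:admm}
\nabla f(x^+)+\alpha+\eta(L_++L_-)x^+-\eta L_+x=0,\qquad \alpha^+=\alpha+\eta L_-x^+ .
\end{equation}
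Let $\lambda_+=2\max_i|\mathcal{V}_i|$, so that $L_++L_-\preceq\lambda_+I$, and let $\lambda_-$ be the smallest positive eigenvalue of $L_-$. We set
\[
\chi=\frac{\lambda_+}{\lambda_-}\ge1,\qquad \eta=\mu\sqrt{\frac{\kappa}{\lambda_+\lambda_-}},\qquad \Gamma=\max\{\sqrt{\kappa\chi},\chi\},\qquad q=1-\frac1{6\Gamma}.
\]
Lemma~\ref{lem:contract} shows that the non-private iteration contracts by the factor $q$.

\subsubsection{Differential Privacy}
Two collections $D=(D_i)_i$ and $D'$ are neighbors if they differ in one record of one agent.
\begin{definition}[\bf Differential Privacy]
A mechanism $\mathcal{M}$ is $(\eps,\delta)$-DP if $\Pr[\mathcal{M}(D)\in E]\le e^\eps\Pr[\mathcal{M}(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. For $\delta=0$ we call it $\eps$-DP, or purely private.
\end{definition}
\begin{definition}[\bf Private Noise Law]
A probability law $\pi$ on $\mathbb{R}^d$ is $(\eps,\delta)$-private for a set $S$ if $\pi(E)\le e^\eps\pi(E+h)+\delta$ for all Borel sets $E$ and all $h\in S$.
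\end{definition}
By integration over level sets, this is equivalent to
\begin{equation}\label{eq:test}
\int\psi(\zeta)\,\pi(d\zeta)\le e^\eps\int\psi(\zeta-h)\,\pi(d\zeta)+\delta\qquad(h\in S)
\end{equation}
for all measurable $\psi$ with values in $[0,1]$. If $\delta=0$, then \eqref{eq:test} holds for all $\psi\ge0$.

Let $\Lap(s)$ be the law with density proportional to $e^{-\|\xi\|/s}$. A shift by $h$ changes this density by a factor of at most $e^{\|h\|/s}$. If $\xi\sim\Lap(s)$, then $\|\xi\|/s$ has the Gamma law of shape $d$. Hence
\begin{equation}\label{eq:lap}
\E\|\xi\|^2=d(d+1)s^2,\qquad \Pr[\|\xi\|>ts]\le2^de^{-t/2},\qquad \Pr[\|\xi\|\le ts]\ge e^{-t}\frac{t^d}{d!}.
\end{equation}

\subsection{Privacy Concerns}
As in~\cite{ding}, the adversary reads every message. A \emph{protocol} consists of finitely many messages, each computed from the sender's data, the sender's private randomness and earlier messages. Different agents have independent private randomness. The \emph{transcript} $\tau$ contains all messages and any public randomness, and the output is a function of $\tau$. A protocol is $(\eps,\delta)$-DP if its transcript is. Our lower bounds place no limit on the number of rounds, the message lengths or the computation.

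\section{Differentially Private ADMM}\label{sec:alg}
Fix a rate $R\in(q,1)$, a tail probability $\varphi\in(0,1)$ and a noise law $\pi$. Define
\[
U=\frac{5L\sqrt{\Gamma N}}{\mu},\qquad r_k=3UR^{k-1},\qquad \sigma_k=\frac{(R-q)UR^{k-1}}{\sqrt{\Gamma N}},\qquad m=2\Big(d+\ln\frac1\varphi\Big).
\]
By \eqref{eq:lap}, a draw from $\Lap(\sigma_k/m)$ has norm above $\sigma_k$ with probability at most $\varphi$.

Algorithm~\ref{alg} differs from P-ADMM in three ways. The multipliers start at secret random values, the message noise is Laplace, and each iterate is confined to a public region $\mathcal{B}_i^k$. We use two kinds of regions:
\begin{itemize}
\item \emph{moving regions} $\mathcal{B}_i^k=B(\xt_i^{k-1},r_k)$;
\item \emph{fixed regions} $\mathcal{B}_i^k=B(c,r_k+\varrho)$, where $c\in\mathbb{R}^d$ and $\varrho>0$ are given in advance.
\end{itemize}
The regions are inactive on typical runs. Their purpose is to control the privacy loss on all runs.

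\begin{algorithm}
\caption{Private ADMM with Secret Initial Multipliers}\label{alg}
\begin{algorithmic}[1]
\STATE Each agent $i$ secretly draws $\zeta_i\sim\pi$ and sets $b_i=\zeta_i/n$, $\alpha_i^0=b_i$ and $\xt_i^0=0$.
\FOR{$k=1,\dots,K$, at every agent $i$,}
\STATE $x_i^k=\arg\min_{x\in\mathcal{B}_i^k}\big\{f_i(x)+\langle\alpha_i^{k-1},x\rangle+\eta\sum_{j\in\mathcal{V}_i}\|x-\frac12(\xt_i^{k-1}+\xt_j^{k-1})\|^2\big\}$.
\STATE Draw $\xi_i^k\sim\Lap(\sigma_k/m)$ and send $w_i^k=x_i^k+\xi_i^k$ to the neighbors.
\STATE For $j\in\mathcal{V}_i\cup\{i\}$, let $\xt_j^k$ be the projection of $w_j^k$ onto $\mathcal{B}_j^k$.
\STATE $\alpha_i^k=\alpha_i^{k-1}+\eta\sum_{j\in\mathcal{V}_i}(\xt_i^k-\xt_j^k)$.
\ENDFOR
\STATE \textbf{Output:} $\xt_i^K$ at agent $i$.
\end{algorithmic}
\end{algorithm}

The transcript $\tau=(w_i^k)_{i,k}$ determines all $\xt_i^k$, all regions, and all differences $\alpha_i^k-b_i$. Hence $x_i^k$ is a function $X_i^k(\tau;D_i,b_i)$ that depends on $\tau$ only through the rounds before $k$. Let $g_k$ be the density of $\Lap(\sigma_k/m)$, and put
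\[
p_i(\tau\mid D_i,b)=\prod_{k=1}^Kg_k\big(w_i^k-X_i^k(\tau;D_i,b)\big),\qquad P_i(\tau\mid D_i)=\int p_i(\tau\mid D_i,\zeta/n)\,\pi(d\zeta).
\]
The transcript has density $\prod_iP_i(\tau\mid D_i)$. The following lemma replaces the usual sensitivity bound.

\begin{lemma}\label{lem:shift}
Let $D_i'$ arise from $D_i$ by replacing a record $z$ with $z'$. Fix a transcript $\tau$ and a point $c$. Put $h=\nabla\ell(c;z)-\nabla\ell(c;z')$ and $\rho_k=\max_{x\in\mathcal{B}_i^k}\|x-c\|$. Then for every $b$,
\[
p_i(\tau\mid D_i,b-h/n)\le\exp\Big(\frac{2\kappa m}{n}\sum_{k=1}^K\frac{\rho_k}{\sigma_k}\Big)\,p_i(\tau\mid D_i',b).
\]
\end{lemma}
\begin{proof}
Let $\phi$ and $\phi'$ be the objectives in line 3 for $(D_i,b-h/n)$ and $(D_i',b)$, with minimizers $x$ and $x'$ over $\mathcal{B}_i^k$. Their gradients differ by
\[
\nabla\phi(y)-\nabla\phi'(y)=\tfrac1n\big(\nabla\ell(y;z)-\nabla\ell(y;z')-h\big).
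\]
This difference vanishes at $c$ and is $(2\beta/n)$-Lipschitz, so its norm is at most $2\beta\rho_k/n$ on $\mathcal{B}_i^k$. Adding the two optimality conditions gives $\langle\nabla\phi(x)-\nabla\phi'(x'),x-x'\rangle\le0$. Therefore
\[
\mu\|x-x'\|^2\le\langle\nabla\phi(x)-\nabla\phi(x'),x-x'\rangle\le\langle\nabla\phi'(x')-\nabla\phi(x'),x-x'\rangle ,
\]
and $\|x-x'\|\le2\kappa\rho_k/n$. It remains to use that $\ln g_k$ is $(m/\sigma_k)$-Lipschitz.
\end{proof}

The privacy guarantee involves the constant
\[
A=\frac{12\kappa\sqrt{\Gamma N}}{(1-R)(R-q)},
\]
which does not depend on $d$, $n$ or $K$.

\begin{theorem}\label{thm:priv}
(a) With moving regions, if $\pi$ is $(\eps_0,0)$-private for $B(0,2L)$, then Algorithm~\ref{alg} is $(\eps_0+AmK/n)$-DP. More precisely, $P_i(\tau\mid D_i)\le e^{\eps_0+AmK/n}P_i(\tau\mid D_i')$ for every $\tau$ and all neighbors.

(b) With fixed regions, if $\pi$ is $(\eps_0,\delta)$-private for $S(c)$, then Algorithm~\ref{alg} is $(\eps_0+\eps_1,\delta)$-DP, where $\eps_1=(1+\varrho/r_K)AmK/n$.
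\end{theorem}
\begin{proof}
Note that $r_k/\sigma_k=3\sqrt{\Gamma N}/(R-q)$ for all $k$.

(a) Fix $\tau$ and apply Lemma~\ref{lem:shift} with $c=\xt_i^K$. Since $\|\xt_i^l-\xt_i^{l-1}\|\le r_l$, we have
\[
\rho_k\le r_k+\sum_{l=k}^Kr_l\le\frac{2r_k}{1-R}.
\]
So the exponent in the lemma is at most $AmK/n$. The vector $h$ depends on $\tau$, but not on the integration variable $\zeta$. By \eqref{eq:test} and the lemma,
\[
P_i(\tau\mid D_i)\le e^{\eps_0}\int p_i\big(\tau\mid D_i,(\zeta-h)/n\big)\,\pi(d\zeta)\le e^{\eps_0+AmK/n}P_i(\tau\mid D_i').
\]
The factors of the other agents are the same under both datasets.

(b) Apply Lemma~\ref{lem:shift} with the given center $c$. Now $h\in S(c)$ does not depend on $\tau$, and $\rho_k=r_k+\varrho\le(1+\varrho/r_K)r_k$. Fix a set of transcripts, and let $\psi(\zeta)$ and $\psi'(\zeta)$ be its probabilities under the two datasets given $\zeta_i=\zeta$. The lemma gives $\psi(\zeta-h)\le e^{\eps_1}\psi'(\zeta)$. Inserting this into \eqref{eq:test} proves the claim.
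\end{proof}

\section{Convergence Analysis}\label{sec:conv}
Let $\bar b=\frac1N\sum_ib_i$, and let $\xo$ be the solution of $\nabla F(\xo)=-\bar b$. By \eqref{eq:sc}, $\|\xo-x^*\|\le\|\bar b\|/\mu$. We first show that the iterates approach $\xo$, and then choose $\pi$ in three ways.

We also write $\xo$ for the stack of $N$ copies of $\xo$. For a state $(x,\alpha)$ with $\sum_i\alpha_i=\sum_ib_i$, define the error $u=(e,a)$ by $e=x-\xo$ and $a=\alpha+\nabla f(\xo)$. The blocks of $a$ sum to zero, so $a$ lies in the range of $L_-$. Both \eqref{eq:admm} and Algorithm~\ref{alg} preserve $\sum_i\alpha_i$. With $L_-^\dagger$ the pseudoinverse, we use the seminorm
\[
\|u\|_G^2=\frac\eta\mu\,e^TL_+e+\frac1{\eta\mu}\,a^TL_-^\dagger a .
\]
The next lemma is the contraction argument of~\cite{shi}. We include the proof to fix the constants.

\begin{lemma}\label{lem:contract}
If \eqref{eq:admm} maps the error $u$ to $u^+=(e^+,a^+)$, then $\|u^+\|_G\le q\|u\|_G$ and $\|e^+\|\le\|u\|_G/\sqrt2$.
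\end{lemma}
\begin{proof}
Let $g=\nabla f(x^+)-\nabla f(\xo)$ and $W=\langle g,e^+\rangle/\mu$. Strong convexity and co-coercivity give $\|e^+\|^2\le W$ and $\|g\|^2\le\kappa\mu^2W$. From \eqref{eq:admm},
\begin{equation}\label{eq:err}
g+a^++\eta L_+(e^+-e)=0,\qquad a^+-a=\eta L_-e^+ .
\end{equation}
The second equation gives $\langle a^+,e^+\rangle=\eta^{-1}\langle a^+,L_-^\dagger(a^+-a)\rangle$. Multiplying the first by $e^+/\mu$ therefore yields $W+\langle u^+,u^+-u\rangle_G=0$, that is,
\begin{equation}\label{eq:energy}
\|u\|_G^2-\|u^+\|_G^2=2W+\|u^+-u\|_G^2 .
\end{equation}
This proves the bound on $e^+$. Next, \eqref{eq:err} gives $\|a^+\|^2\le2\|g\|^2+2\eta^2\lambda_+\|e^+-e\|_{L_+}^2$. Since $\eta\lambda_+=\mu\sqrt{\kappa\chi}$ and $\eta\lambda_-=\mu\sqrt{\kappa/\chi}$,
\[
\|u^+\|_G^2\le\frac{\eta\lambda_+}{\mu}\|e^+\|^2+\frac{\|a^+\|^2}{\eta\lambda_-\mu}\le3\sqrt{\kappa\chi}\,W+2\chi\|u^+-u\|_G^2 .
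\]
By \eqref{eq:energy}, the right side is at most $2\Gamma(\|u\|_G^2-\|u^+\|_G^2)$. Finally, $2\Gamma/(2\Gamma+1)\le1-1/(3\Gamma)\le q^2$.
\end{proof}

\begin{lemma}\label{lem:track}
Suppose that $\|b_i\|\le L$ and $\|\xi_i^k\|\le\sigma_k$ for all $i$ and $k$. With fixed regions, suppose also that $\|\xo-c\|\le\varrho$. Then $\|\xt_i^k-\xo\|\le UR^{k-1}$ for all $i$ and $0\le k\le K$.
\end{lemma}
\begin{proof}
Let $u^k$ be the error of $(\xt^k,\alpha^k)$. We prove the claim together with $\|u^k\|_G\le UR^k$ by induction. We have $\|\xo\|\le2L/\mu$ and $\|b_i+\nabla f_i(\xo)\|\le4L$. Hence
\[
\|u^0\|_G^2\le\big(4\sqrt{\kappa\chi}+16\sqrt{\chi/\kappa}\big)NL^2/\mu^2\le U^2 ,
\]
and both statements hold for $k=0$.

Assume them for $k-1$. Then $\mathcal{B}_i^k\supseteq B(\xo,UR^{k-1})$. For fixed regions this follows from the hypothesis, and for moving regions from $UR^{k-2}\le2UR^{k-1}$. Without its constraint, line 3 computes the point $x^+$ of \eqref{eq:admm}. By Lemma~\ref{lem:contract}, $\|x_i^+-\xo\|\le UR^{k-1}/\sqrt2$. Since $\sigma_k\le UR^{k-1}/6$, both $x_i^+$ and $x_i^++\xi_i^k$ lie in $B(\xo,UR^{k-1})$. So the constraint and the projection have no effect, and the claim holds for $k$. Moreover, $u^k=u^++(\xi^k,\eta L_-\xi^k)$, where
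\[
\|(\xi^k,\eta L_-\xi^k)\|_G^2=\frac\eta\mu\|\xi^k\|^2_{L_++L_-}\le\Gamma N\sigma_k^2 .
\]
Thus $\|u^k\|_G\le qUR^{k-1}+(R-q)UR^{k-1}=UR^k$.
\end{proof}

With moving regions, $\|\xt_i^K\|\le3U/(1-R)$ on every run. Hence, even when Lemma~\ref{lem:track} does not apply,
\begin{equation}\label{eq:crude}
\mu\|\xt_i^K-x^*\|\le\|\nabla F(\xt_i^K)\|\le L+\mu\|\xt_i^K\|\le\frac{4\mu U}{1-R}.
\end{equation}

\subsection{Convergence to the Exact Minimizer}
Take moving regions, $\pi=\Lap(2L/d)$ and $\varphi=1/(n+1)$. Let $Q$ be the resulting law of one agent's randomness $(\zeta,\xi^1,\dots,\xi^K)$, and consider the event
\[
\Omega=\{\|\zeta\|\le LR^K,\ \|\xi^k\|\le\sigma_k\text{ for all }k\}.
\]
We now let each agent draw its randomness from
\[
Q'=(1-R^{2K})\,Q(\cdot\mid\Omega)+R^{2K}Q .
\]
Sampling from $Q'$ needs only one coin and truncated Gamma radii.

\begin{theorem}\label{thm:linear}
For every connected graph, all $n,K\ge1$ and every $R\in(q,1)$, Algorithm~\ref{alg} with randomness $Q'$ satisfies
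\[
\E\|\xt_i^K-x^*\|^2\le\frac{17NU^2}{(1-R)^2}\,R^{2K}\qquad\text{for all }i,
\]
and it is $\eps_K$-DP with
\[
\eps_K=3d+K\Big[(d+2)\ln\frac1R+\frac{2A(d+\ln(n+1))+1}{n}\Big].
\]
\end{theorem}
\begin{proof}
With probability at least $1-NR^{2K}$, the event $\Omega$ holds for all agents. Lemma~\ref{lem:track} then gives
\[
\|\xt_i^K-x^*\|\le UR^{K-1}+LR^K/\mu\le2UR^K .
\]
Otherwise we use \eqref{eq:crude}. The mean squared error is thus at most $(4+16N/(1-R)^2)U^2R^{2K}$, which implies the first claim.

For privacy, \eqref{eq:lap} with $t=dR^K/2$ and $d!\le d^d$ give
\[
Q(\Omega)\ge e^{-d/2}(R^K/2)^d(1-\varphi)^K\ge e^{-2d-K/n}R^{dK}.
\]
The density $dQ'/dQ$ lies between $R^{2K}$ and $1/Q(\Omega)$. Passing from $Q$ to $Q'$ multiplies the integrand of $P_i(\tau\mid D_i)$ by this density, evaluated at $\zeta$ and $\xi^k=w_i^k-X_i^k(\tau;D_i,\zeta/n)$. So the transcript density is still a product, and the ratio of the $i$-th factors for neighbors grows by at most $R^{-2K}/Q(\Omega)$. Theorem~\ref{thm:priv}(a) applies to $Q$ with $\eps_0=d$. The total privacy loss is therefore at most
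\[
d+\frac{AmK}{n}+2K\ln\frac1R+2d+\frac Kn+dK\ln\frac1R=\eps_K .\qedhere
\]
\end{proof}

\begin{remark}
The rate $R$ may be arbitrarily close to the non-private rate $q$. Taking $n=1$, with the whole local loss as the single record, protects each entire dataset with $\eps_K=\mathcal{O}(dK)$. If $K$ is not known in advance, one can make independent runs of lengths $1,2,4,\dots$. After $K$ iterations in total, the last completed run has mean squared error $\mathcal{O}(R^{K/2})$, and the accumulated privacy loss is still linear in $K$.
\end{remark}

\subsection{Fixed Privacy Budget}
We next fix $\eps$ and ask for the smallest risk. Let
\[
\Psi(\eps)=\Big(1+\frac d\eps\Big)^2e^{-2\eps/(d+2)},\qquad \Lambda=\ln(2\kappa\Gamma Nn)+\frac\eps d .
\]

\begin{theorem}\label{thm:fixed}
There are absolute constants $C_0$ and $C$ with the following property. If $\eps>0$ and
\begin{equation}\label{eq:size}
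n\min\{\eps,d\}\ge C_0\,\kappa\Gamma^{7/2}\sqrt N\,\Lambda(d+\Lambda),
\end{equation}
then Algorithm~\ref{alg}, with $K=\lceil24\Gamma\Lambda\rceil$ and suitable parameters, is $\eps$-DP and every agent has risk at most $CL^2\Psi(\eps)/(\mu Nn^2)$.
\end{theorem}
\begin{proof}
Take moving regions, $R=1-1/(12\Gamma)$ and $\varphi=e^{-24\Lambda}$. Put
\[
\eps'=\tfrac12\min\{\eps,d\},\qquad t=e^{-(\eps-2\eps')/(d+2)}\le1,\qquad s=2L/\eps',
\]
and let $\pi=(1-t^2)\Lap(ts)+t^2\Lap(s)$. As measures, $t^2\Lap(s)\le\pi\le t^{-d}\Lap(s)$. So $\pi$ is $(\eps_0,0)$-private for $B(0,2L)$ with
\[
\eps_0=\eps'+(d+2)\ln(1/t)=\eps-\eps' .
\]
Here $A=1728\kappa\Gamma^{5/2}\sqrt N$, so \eqref{eq:size} gives $AmK/n\le\eps'$ when $C_0$ is large enough. Privacy follows from Theorem~\ref{thm:priv}(a).

The law $\pi$ is centered, and \eqref{eq:lap} gives $\E\|\zeta_i\|^2\le2t^2d(d+1)s^2\le64e^2L^2\Psi(\eps)$. Also $\Pr[\|b_i\|>L]\le2^de^{-n\eps'/4}\le\varphi$ by \eqref{eq:size}. Hence Lemma~\ref{lem:track} applies except with probability $N(K+1)\varphi$, and then $\|\nabla F(\xt_i^K)\|\le\|\bar b\|+\kappa\mu UR^{K-1}$. Together with \eqref{eq:crude},
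\[
\E\|\nabla F(\xt_i^K)\|^2\le\frac{2\E\|\zeta_i\|^2}{Nn^2}+2(\kappa\mu UR^{K-1})^2+(48\Gamma\mu U)^2N(K+1)\varphi .
\]
Since $R^K\le e^{-2\Lambda}$ and $\kappa\Gamma N\le e^\Lambda$, the last two terms are at most an absolute constant times $L^2e^{-2\Lambda}$. Moreover, $e^{-2\Lambda}\le\Psi(\eps)/(Nn^2)$. The theorem follows from \eqref{eq:sc}.
\end{proof}

\begin{remark}
The risk bound has no logarithmic factor, and depends on neither the smoothness nor the topology. These enter only through $K$ and the threshold \eqref{eq:size}, whose exponents we have not optimized.
\end{remark}

\subsection{The Exact Constant}\label{sec:exact}
In this subsection we also assume that the Hessians $\nabla^2\ell(\cdot;z)$ exist and are Lipschitz, uniformly in $z$. Logistic regression with bounded features satisfies this. We fix the loss, $\mu$, $d$, the graph, $\eps>0$ and $\delta\in[0,1)$, and let $n\to\infty$.

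An instance $D$ is summarized by $\theta(D)=(x^*,\nabla^2F(x^*))$, which lies in the compact convex set
\[
\Theta=B(0,L/\mu)\times\{H:\mu I\preceq H\preceq\kappa\mu I\}.
\]
For $\theta=(x,H)\in\Theta$, define
\begin{equation}\label{eq:V}
V(\theta)=\inf\big\{\E_{\zeta\sim\nu}\|\zeta\|_{H^{-1}}^2:\ \nu\text{ is $(\eps,\delta)$-private for }S(x)\big\}.
\end{equation}
This is the least error with which additive noise can release a single gradient sum at the known point $x$. The law $\Lap(2L/\eps)$ shows that $V$ is bounded. We will use the following consequence of Taylor's theorem: if $\nabla^2F=H+o(1)$ on the segment from $x^*$ to $y$, then
\begin{equation}\label{eq:taylor}
F(y)-F(x^*)=\big(\tfrac12+o(1)\big)\|\nabla F(y)\|_{H^{-1}}^2 .
\end{equation}

\begin{theorem}\label{thm:exact}
For every $\iota>0$ and all sufficiently large $n$, there is an $(\eps,\delta)$-DP protocol whose risk, at every agent and on every instance $D$, is at most
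\[
\frac{V(\theta(D))+\iota}{2Nn^2}.
\]
It consists of two runs of Algorithm~\ref{alg} and one exchange of noisy Hessians, and it uses $\mathcal{O}(\log n)$ rounds of communication between neighbors.
\end{theorem}
\begin{proof}
All estimates below are uniform in $D$.

\emph{A finite list of noise laws.} Let $\theta=(x,H)\in\Theta$. Lemma~\ref{lem:slack} gives $\eps_\theta<\eps$ and a centered law $\pi_\theta$ that is $(\eps_\theta,\delta)$-private for a neighborhood $S(x)+B(0,r)$ of $S(x)$, with $\E_{\pi_\theta}\|\zeta\|_{H^{-1}}^2\le V(\theta)+\iota/4$. We have $S(x')\subseteq S(x)+B(0,2\beta\|x-x'\|)$, and $V$ is lower semicontinuous by Lemma~\ref{lem:limit}. So there is $t_\theta>0$ such that, for every $\theta'=(x',H')\in\Theta$ within distance $2t_\theta$ of $\theta$,
\begin{equation}\label{eq:list}
\pi_\theta\text{ is $(\eps_\theta,\delta)$-private for }S(x'),\qquad \E_{\pi_\theta}\|\zeta\|_{H'^{-1}}^2\le V(\theta')+\iota/2 .
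\end{equation}
Cover $\Theta$ by finitely many of the open balls with center $\theta$ and radius $t_\theta$. This cover does not depend on $n$.

\emph{The pilot run.} In both runs, fix $R\in(q,1)$ and take $\varphi=n^{-3}$ and $K=\lceil\frac32\ln n/\ln(1/R)\rceil$. Then $m$ and $K$ are $\mathcal{O}(\log n)$, and $r_K$ is of order $n^{-3/2}$. Put $\varrho=n^{-3/4}$.

Run Algorithm~\ref{alg} with moving regions and $\pi=\Lap(2Ln^{1/8})$. Let $c$ be the projection of $\xt_1^K$ onto $B(0,L/\mu)$, and relay it to all agents. Each agent then publishes $\nabla^2f_i(c)$ with $\Lap(n^{-1/2})$ noise in $\mathbb{R}^{d\times d}$. Let $\hat H$ be the projection of the average of these matrices onto the second factor of $\Theta$. A record changes $\nabla^2f_i(c)$ by $\mathcal{O}(1/n)$. Together with Theorem~\ref{thm:priv}(a), this shows that the pilot stage is purely private with loss $o(1)$. By \eqref{eq:lap} and Lemma~\ref{lem:track}, with probability $1-o(n^{-2})$,
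\begin{equation}\label{eq:pilot}
\|c-x^*\|=\mathcal{O}(n^{-7/8}\log n)\le\varrho/2,\qquad \hat H=\nabla^2F(x^*)+o(1).
\end{equation}

\emph{The main run.} Let $\theta$ be the center of the first ball of the cover that contains $(c,\hat H)$. Run Algorithm~\ref{alg} with fresh randomness, the law $\pi_\theta$ and the fixed regions $B(c,r_k+\varrho)$. For every pilot outcome, \eqref{eq:list} and Theorem~\ref{thm:priv}(b) show that this run is $(\eps_\theta+\mathcal{O}(n^{-1/4}\log^2n),\delta)$-DP. The finitely many values $\eps_\theta$ are below $\eps$. By composition, the whole protocol is $(\eps,\delta)$-DP for large $n$.

\emph{The risk.} The output is always bounded, so failure of \eqref{eq:pilot} contributes $o(n^{-2})$. Condition on a pilot outcome that satisfies \eqref{eq:pilot}. For large $n$, \eqref{eq:list} holds with $\theta'=\theta(D)$. The output lies within $\mathcal{O}(\varrho)$ of $x^*$, so its excess objective value is $\mathcal{O}(\varrho^2)$, and \eqref{eq:taylor} holds with $H=\nabla^2F(x^*)$.

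Lemma~\ref{lem:track} applies if $\|b_j\|\le\mu\varrho/2$ and $\|\xi_j^k\|\le\sigma_k$ for all $j$ and $k$. Each law in our list has a finite second moment, so these conditions fail with probability $o((n\varrho)^{-2})$. This failure contributes $o(n^{-2})$. When the conditions hold, $\nabla F(\xt_i^K)=-\bar b+\mathcal{O}(n^{-3/2})$. Hence the conditional risk is at most
\[
\tfrac12\E\|\bar b\|_{H^{-1}}^2+o(n^{-2})\le\frac{V(\theta(D))+\iota/2}{2Nn^2}+o(n^{-2}).\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:exact} reduces private distributed learning to the noise design problem \eqref{eq:V}, with no loss in the leading constant. That problem has been studied separately~\cite{geng,kulesza}. For example, for the linear loss with $d=1$ and $\delta=0$, it is solved by the staircase law of~\cite{geng}. We do not give an efficient method for solving \eqref{eq:V} in general.
\end{remark}

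\section{Lower Bounds}\label{sec:low}
We now show that no protocol does better. The first step is the standard product structure of transcripts, which was used for private protocols in~\cite{mcgregor}.

\begin{lemma}\label{lem:product}
Let $D_1,\dots,D_N$ be independent random datasets, let $T_i\in\mathbb{R}^d$ be a bounded function of $D_i$, and let $Y$ be a function of the transcript of a protocol. For every positive definite $M$,
\[
\E\Big\|Y-\sum_iT_i\Big\|_M^2\ge\sum_i\E\big\|T_i-\E[T_i\mid\tau]\big\|_M^2 .
\]
\end{lemma}
\begin{proof}
The pairs formed by each agent's data and private randomness are independent at the start. Given the earlier messages, the next message is a function of just one pair, so conditioning on it preserves independence. By induction, the $T_i$ are independent given $\tau$. The conditional mean minimizes the squared error, and the conditional variances add.
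\end{proof}

If the protocol is $(\eps,\delta)$-DP, then so is the mechanism $D_i\mapsto\tau$ obtained by averaging over the other datasets. It therefore suffices to study one agent.

\begin{theorem}\label{thm:low}
For the linear loss and every integer $1\le J\le n$, every $\eps$-DP protocol has worst-case risk at least
\[
\frac{L^2J^2}{6\mu Nn^2}\,e^{-2J\eps/(d+2)} .
\]
In particular, if $n\eps\ge d$, the worst-case risk is at least $L^2\Psi(\eps)/(24e^2\mu Nn^2)$.
\end{theorem}
\begin{proof}
Let $T_1,\dots,T_N$ be independent and uniform on the unit ball. Give agent $i$ exactly $J$ copies of the record $LT_i$, and set its other records to zero. Then $\nabla F(y)=\mu y+\frac{LJ}{Nn}\sum_iT_i$. By the equality case of \eqref{eq:sc} and Lemma~\ref{lem:product}, the average risk is at least
\[
\frac{L^2J^2}{2\mu N^2n^2}\sum_i\E\|T_i-\E[T_i\mid\tau]\|^2 .
\]

Consider the posterior density of $T_i$ relative to the uniform law. By group privacy and Fubini's theorem, for almost every $\tau$ there is $w>0$ such that this density lies in $[w,e^{J\eps}w]$ almost everywhere on the ball. The lower limit implies that the posterior second moment about any point is at least $\frac d{d+2}w$. Under the upper limit, this moment is smallest for the uniform law on a ball of radius $(e^{J\eps}w)^{-1/d}$. So it is also at least $\frac d{d+2}(e^{J\eps}w)^{-2/d}$. The geometric mean of these two bounds, with weights $\frac2{d+2}$ and $\frac d{d+2}$, equals $\frac d{d+2}e^{-2J\eps/(d+2)}$. Since $\frac d{d+2}\ge\frac13$, the first claim follows.

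For the second claim, take $J=\lceil d/\eps\rceil$. Then $J\ge(1+d/\eps)/2$ and $J\eps\le d+\eps$.
\end{proof}

\begin{remark}
The second claim matches Theorem~\ref{thm:fixed}. The case $J=1$ shows that mean squared error $\mathcal{O}(R^{2K})$ requires $\eps\ge(d+2)K\ln(1/R)-\mathcal{O}(1)$ as $K\to\infty$. This matches the slope in Theorem~\ref{thm:linear}, up to the term that vanishes as $n\to\infty$.
\end{remark}

A protocol can be perfect on one instance by always returning its minimizer. As usual in local minimax theory, we exclude this by also testing it on nearby instances. The proof averages over translations, in the spirit of the Hunt--Stein argument and of~\cite{geng}.

\begin{theorem}\label{thm:local}
Under the assumptions of Section~\ref{sec:exact}, let $D^{(n)}$ be instances with $n$ records per agent and $\theta(D^{(n)})\to\theta$. For each $n$, take any $(\eps,\delta)$-DP protocol. Let $\mathcal{R}_{n,M}$ be its largest risk over the instances that differ from $D^{(n)}$ in at most $M$ records per agent. Then
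\[
\sup_M\ \liminf_{n\to\infty}\ n^2\,\mathcal{R}_{n,M}\ge\frac{V(\theta)}{2N}.
\]
\end{theorem}
\begin{proof}
Write $\theta=(x,H)$. Choose pairs of records $(z_j,z_j')$ such that the vectors $h_j=\nabla\ell(x;z_j)-\nabla\ell(x;z_j')$, $j\ge1$, are dense in $S(x)$. Fix $J$, and let $\gamma_{ij}$, for $i\le N$ and $j\le J$, be independent and uniform on $\{0,\dots,J\}$. Overwrite the first $J^2$ records of agent $i$ with $J$ blocks. Block $j$ consists of $\gamma_{ij}$ copies of $z_j$ followed by $J-\gamma_{ij}$ copies of $z_j'$. Let $F_\gamma$ be the resulting objective, and put $T_i=\sum_j\gamma_{ij}h_j$.

Let $x_n^*$ be the minimizer for $D^{(n)}$. The minimizer of every $F_\gamma$ is within $\mathcal{O}(1/n)$ of $x_n^*$. So $x_n^*$ has excess value $\mathcal{O}(n^{-2})$, while every point farther than $n^{-1/2}$ from $x_n^*$ has excess value at least of order $1/n$. For large $n$, replacing such an output by $x_n^*$ lowers the risk for every $\gamma$. We may thus assume that the output $y$ satisfies $\|y-x_n^*\|\le n^{-1/2}$. Then \eqref{eq:taylor} applies to $F_\gamma$, and
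\[
Nn\nabla F_\gamma(y)=Nn\nabla F_0(y)+\sum_iT_i+o(1),
\]
both uniformly in $\gamma$ and $y$. The first term on the right is a function of the transcript. Lemma~\ref{lem:product} now gives
\begin{equation}\label{eq:bayes}
\liminf_{n\to\infty}\ n^2\,\mathcal{R}_{n,J^2}\ge\frac{V_J}{2N}.
\end{equation}
Here $V_J$ is the infimum of $\E\|\hat T-T_1\|_{H^{-1}}^2$ over all estimators $\hat T$ that are $(\eps,\delta)$-DP with respect to changing one count $\gamma_{1j}$ by one. Laplace noise shows that $V_J$ is bounded in $J$.

Take an estimator within $1/J$ of this infimum, and let $\nu_J$ be the law of $\hat T-T_1$. Lowering $\gamma_{1j}$ by one lowers $T_1$ by $h_j$, and this is possible unless $\gamma_{1j}=0$. Averaging the privacy inequality over the counts gives
\[
\nu_J(E)\le e^\eps\nu_J(E+h_j)+\delta+\frac1{J+1}
\]
for all Borel sets $E$ and all $j\le J$. By Lemma~\ref{lem:limit}, $\liminf_JV_J\ge V(\theta)$. Together with \eqref{eq:bayes}, this proves the theorem.
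\end{proof}

\section{Conclusion}\label{sec:end}
We have shown that, on smooth strongly convex problems with many records per agent, a whole run of decentralized ADMM need reveal little more than one noisy gradient. The privacy loss of linear convergence thereby falls from exponential to linear in the number of iterations. At a fixed budget, the algorithm attains the minimax rate under pure privacy, and asymptotically the exact local minimax constant for every $(\eps,\delta)$. The best dependence of the threshold \eqref{eq:size} on the condition number and the network remains open, as does the exact constant for nonsmooth losses.

\appendix
The two lemmas below concern the variational problem \eqref{eq:V}.

\begin{lemma}\label{lem:slack}
Let $\theta=(x,H)\in\Theta$ and $\iota>0$. There are $\eps'<\eps$, $r>0$ and a centered law $\pi$ that is $(\eps',\delta)$-private for $S(x)+B(0,r)$ and satisfies $\E_\pi\|\zeta\|_{H^{-1}}^2\le V(\theta)+\iota$.
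\end{lemma}
\begin{proof}
Take a law $\nu$ within $\iota/2$ of the infimum \eqref{eq:V}. For $s,t\in(0,1)$, put
\[
\nu_1=\nu*\Lap(s),\qquad \nu_2=\nu_1*\Lap(4L/\eps),\qquad \pi=(1-t)\nu_1+t\nu_2 .
\]
For small $s$ and $t$, the second moment of $\pi$ is as required. The law $\nu_1$ is $(\eps,\delta)$-private for $S(x)$, and $\nu_2$ is $(\eps/2,0)$-private for $S(x)$. A shift by any vector $v$ changes each of $\nu_1$, $\nu_2$ and $\pi$ by a factor of at most $e^{\|v\|/s}$. In particular, $\nu_2\ge c_0\nu_1$, where $c_0=\E_{v\sim\Lap(4L/\eps)}e^{-\|v\|/s}\in(0,1)$. Hence also $\nu_2\ge c_0\pi$. For $h\in S(x)$,
\begin{align*}
\pi(E)&\le(1-t)e^\eps\nu_1(E+h)+te^{\eps/2}\nu_2(E+h)+\delta\\
&\le\big[e^\eps-tc_0(e^\eps-e^{\eps/2})\big]\pi(E+h)+\delta .
\end{align*}
The bracket is smaller than $e^\eps$. A further shift of norm at most $r$ multiplies it by at most $e^{r/s}$, which keeps it below $e^\eps$ for small $r$. Finally, centering $\pi$ preserves privacy and does not increase the second moment.
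\end{proof}

\begin{lemma}\label{lem:limit}
Let $(x,H)\in\Theta$, let $H_J\to H$, and let $\nu_J$ be laws with bounded second moments. Suppose that for each $h$ in a dense subset of $S(x)$ there are $h^{(J)}\to h$ such that $\nu_J(E)\le e^\eps\nu_J(E+h^{(J)})+\delta+o(1)$, uniformly in $E$. Then
\[
\liminf_{J\to\infty}\E_{\nu_J}\|\zeta\|_{H_J^{-1}}^2\ge V(x,H).
\]
In particular, $V$ is lower semicontinuous on $\Theta$.
\end{lemma}
\begin{proof}
The laws are tight. Pass to a subsequence that attains the lower limit and converges weakly to a law $\nu$. By the portmanteau theorem, the lower limit is at least $\E_\nu\|\zeta\|_{H^{-1}}^2$.

For Lipschitz $\psi$ with values in $[0,1]$, taking limits shows that $\nu$ satisfies \eqref{eq:test} for $h$ in the dense subset. By continuity it does so for all $h\in S(x)$. For fixed $h$, such functions approximate the indicator of any Borel set in $L^1$, simultaneously under $\nu$ and its translate. So $\nu$ is $(\eps,\delta)$-private for $S(x)$, which proves the inequality.

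For the last claim, let $(x_J,H_J)\to(x,H)$, and take $\nu_J$ within $1/J$ of the infimum that defines $V(x_J,H_J)$. Every $h\in S(x)$ is a limit of vectors $h^{(J)}\in S(x_J)$, so the inequality applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{shi} W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, ``On the linear convergence of the ADMM in decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, 2014.
\bibitem{dwork} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, 2014.
\bibitem{zhangzhu} T. Zhang and Q. Zhu, ``Dynamic differential privacy for ADMM-based distributed classification learning,'' \emph{IEEE Trans. Inf. Forensics Security}, 2017.
\bibitem{zhangliu} X. Zhang, M. M. Khalili, and M. Liu, ``Improving the privacy and accuracy of ADMM-based distributed algorithms,'' in \emph{ICML}, 2018.
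\bibitem{ding} J. Ding, X. Qin, W. Xu, Y. Gong, C. Zhang, and M. Pan, ``Differentially private ADMM for distributed medical machine learning,'' arXiv:1901.02094, 2019.
\bibitem{cyffers} E. Cyffers, A. Bellet, and D. Basu, ``From noisy fixed-point iterations to private ADMM for centralized and federated learning,'' in \emph{ICML}, 2023.
\bibitem{lowy} A. Lowy and M. Razaviyayn, ``Private federated learning without a trusted server: Optimal algorithms for convex losses,'' in \emph{ICLR}, 2023.
\bibitem{gao} C. Gao, A. Lowy, X. Zhou, and S. J. Wright, ``Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses,'' in \emph{ICML}, 2024.
\bibitem{kuru} N. Kuru, \c{S}. \.{I}. Birbil, M. G\"urb\"uzbalaban, and S. Y{\i}ld{\i}r{\i}m, ``Differentially private accelerated optimization algorithms,'' \emph{SIAM J. Optim.}, 2022.
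\bibitem{cms} K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, ``Differentially private empirical risk minimization,'' \emph{J. Mach. Learn. Res.}, 2011.
\bibitem{watkins} A. Watkins and R. Arora, ``Differential privacy of gradient descent on perturbed objectives,'' arXiv:2610.02716, 2026.
\bibitem{lin} Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, ``Purifying approximate differential privacy with randomized post-processing,'' arXiv:2503.21071, 2025.
\bibitem{asi} H. Asi and J. C. Duchi, ``Near instance-optimality in differential privacy,'' arXiv:2005.10630, 2020.
\bibitem{nozari} E. Nozari, P. Tallapragada, and J. Cort\'es, ``Differentially private distributed convex optimization via functional perturbation,'' \emph{IEEE Trans. Control Netw. Syst.}, 2018.
\bibitem{tding} T. Ding, S. Zhu, J. He, C. Chen, and X. Guan, ``Differentially private distributed optimization via state and direction perturbation in multiagent systems,'' \emph{IEEE Trans. Autom. Control}, 2022.
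\bibitem{maith} M. Maithripala, C. Qiu, and Z. Lin, ``Communication-efficient differentially private gradient tracking for distributed optimization via local updates,'' arXiv:2610.04854, 2026.
\bibitem{li} Q. Li, R. Heusdens, and M. G. Christensen, ``Privacy-preserving distributed optimization via subspace perturbation: A general framework,'' \emph{IEEE Trans. Signal Process.}, 2020.
\bibitem{tsitsiklis} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, 1987.
\bibitem{geng} Q. Geng and P. Viswanath, ``The optimal noise-adding mechanism in differential privacy,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{kulesza} A. Kulesza, A. T. Suresh, and Y. Wang, ``General staircase mechanisms for optimal differential privacy,'' in \emph{AISTATS}, 2025.
\bibitem{mcgregor} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, ``The limits of two-party differential privacy,'' in \emph{FOCS}, 2010.
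\end{thebibliography}

\end{document}
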